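# Two Clocks Are Hard: The Approximability of Detecting Multiple Temporal Scales of Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network clock groups timestamps into the steps of an independent cascade (IC) process. DiTursi, Katsios and Bogdanov showed that selecting the best $k$ clocks (kOC) is NP-hard, and stated a $(1-1/e)$-approximation. We ask: *How much of the optimal likelihood improvement can an efficient algorithm recover?*

We prove that for every fixed $k\ge2$ and $\varepsilon>0$, kOC is NP-hard to approximate within $n^{1-\varepsilon}$, even on a star with $n$ nodes. Hence the stated guarantee fails unless P = NP. The exponent is optimal, since we give an algorithm of ratio $O(n/(k+\log n))$. When $k$ and the IC probabilities are constants, we solve kOC exactly in quasi-polynomial time, yet ratio $n^{1-\varepsilon}$ remains unattainable in polynomial time unless FPT = W[1]. If only activation events are scored, the approximation threshold is exactly $k$.

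## I. Introduction

Diffusion models advance in discrete steps, whereas recorded cascades carry timestamps. DiTursi et al. [1] connect the two by a *network clock*, a partition of the timeline chosen by maximum likelihood. They find one optimal clock by dynamic programming. They also let each node follow the best of $k$ clocks, and show by a reduction from graph coloring that this problem is NP-hard. That reduction needs $k\ge3$ and an exponentially small spontaneous activation probability $p_e$, and no hardness of approximation is derived from it. *Are two clocks already hard, and is a nearly optimal set of clocks easier to find?*

A small example shows the source of the difficulty. Let $p_e=0.001$ and let the propagation probability be $p_n=0.1$. A user's only neighbor posts several items at time 1, and she repeats one of them at time 2. Separating the two times gains about $4.61$ in log-likelihood on that item and loses about $0.106$ on each item she ignores. One response thus outweighs 43 ignored items but not 44. We balance such gains and losses so that a node benefits from a clock only if *every* cut is in a position that the node accepts.

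This paper makes three contributions:

1. We strengthen NP-hardness to hardness of approximation within $n^{1-\varepsilon}/k$, starting at $k=2$, and match it up to the factor $n^\varepsilon$ (Theorems 1 and 4).
2. We show that constant probabilities make the problem quasi-polynomial for fixed $k$, but leave it inapproximable in polynomial time (Theorems 2 and 5).
3. We determine the threshold of the variant that ignores non-activations (Theorem 3).

## II. Problem formulation and complexity

### A. Preliminaries

The input is a directed network $G(V,E)$ with $n$ nodes, a list $\mathbb X$ of $m$ cascades, and rational probabilities $p_e,p_n\in(0,1)$. A cascade gives some of the nodes an activation time in $[T]=\{1,\dots,T\}$. Different cascades may have identical records. We write $N$ for the input size, counting the timeline in unary.

In the IC model, an inactive node with $c$ in-neighbors activated in the previous step becomes active with probability $1-(1-p_e)(1-p_n)^c$. Put
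$$a=-\ln(1-p_e),\quad b=-\ln(1-p_n),\quad g(c)=\ln\frac{1-(1-p_e)(1-p_n)^c}{p_e},\quad \gamma=g(1).$$
Then $g(0)=0$ and $0\le g(c)\le\ln(1/p_e)$.

### B. Network clocks and likelihood improvement

We identify a clock $\Delta$ with its set of *cuts* in $[T-1]$, where cut $i$ separates times $i$ and $i+1$. The default clock is $\Delta_{max}=\emptyset$, and the original timeline is $\Delta_{min}=[T-1]$.

A clock with $f$ cuts has intervals $0,\dots,f$. Fix a node $v$ and a cascade $X$. Let $c_i$ count the in-neighbors of $v$ activated in interval $i$, with $c_{-1}=0$. The log-likelihood of $v$'s record, minus its value under $\Delta_{max}$, is
$$I(v,X|\Delta)=\begin{cases}g(c_{j-1})-aj-b\sum_{i\le j-2}c_i&\text{if $v$ is activated in interval } j,\\ -af-b\sum_{i\le f-1}c_i&\text{if $v$ is never activated.}\end{cases}\tag{1}$$
Let $I_v(\Delta)=\sum_X I(v,X|\Delta)$. These values are logarithms of rationals of polynomial length, so their sums can be compared exactly.

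**Definition 1. [$k$-Optimal clock problem (kOC) [1]]** Find a nonempty set $\mathbb D$ of at most $k$ clocks maximizing
$$I(\mathbb D)=\sum_{v\in V}\max_{\Delta\in\mathbb D}I_v(\Delta).$$

The optimum $\mathrm{OPT}_k$ is nonnegative. An algorithm has *ratio* $r$ if it always attains at least $\mathrm{OPT}_k/r$.

Definition 1 is the reading under which $k=1$ is the single-clock problem, as [1] specifies. However, Eq. (4) of [1] prints $\Delta_{min}$ for the baseline and speaks of a node's activations only. Section II-E covers that reading too.

### C. Hardness of optimal network clocks

Our reductions pass through a problem of Clifford and Popa [2].

**Definition 2. [Maximum subset intersection (MSI)]** Given a universe $U$ of size $u$ and sets $S_{e,j}\subseteq U$ for $e\in[K]$ and $j\in[L]$, choose $j_1,\dots,j_K$ maximizing $|\bigcap_e S_{e,j_e}|$. Denote the optimum by $\mu$.

Collections with fewer than $L$ sets are padded by repetition. Take $T=KL+1$ and divide the cuts into $K$ consecutive *blocks* of $L$ positions. A clock is *regular* if it has exactly one cut in every block. If these cuts are at positions $j_1,\dots,j_K$, put $S(\Delta)=\bigcap_eS_{e,j_e}$.

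**Lemma 1.** *Fix $p_n$. Given an MSI instance and $p_e\le\min\{p_n,1/4\}$, put $\eta=1/(4u)$. One can construct an integer $M>0$ and cascades on a star, directed from a hub to the leaf set $U$, such that:*

1. *If $\Delta$ is regular and $v\in S(\Delta)$, then $|I_v(\Delta)-M|\le\eta M$.*
2. *For every other pair of a leaf $v$ and a clock $\Delta$, $I_v(\Delta)\le0$.*
3. *The hub has improvement at most $-2uM$ under every $\Delta\ne\Delta_{max}$.*

*The construction takes time $e^{6p_eK}$ times a polynomial in the input length and $1/p_e$.*

*Proof.* The assumption on $p_e$ gives $\gamma\ge\ln(7/4)$ and $a\le\ln(4/3)$. Hence $\gamma-a>1/4$, and
$$\rho:=\frac{\gamma}{\gamma-a}\le1+4a\le e^{6p_e}.$$

We use two kinds of cascades. For a leaf $v$ and a *window* $W=[i,j]$ of consecutive cuts, $\mathrm{resp}(v,W)$ activates the hub at time $i$, the leaf $v$ at time $j+1$, and all other leaves at time 1. For any node $v$, $\mathrm{mute}(v)$ activates all other nodes at time 1 and never activates $v$.

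A node activated at time 1 receives zero under every clock, so we can treat each leaf separately. By (1), the two kinds contribute to the leaf $v$, respectively,
$$\psi(|\Delta\cap W|)-a|\Delta\cap[1,j]|\qquad\text{and}\qquad-a|\Delta|-b\,\mathbf 1[\Delta\ne\emptyset].\tag{2}$$
Here $\psi(0)=0$, $\psi(1)=\gamma$, and $\psi(z)=-b$ for $z\ge2$. Both expressions have absolute value at most $R=\gamma+b+aKL$.

Fix a leaf $v$. We first allow cascades to have positive real weights.

*The selector.* For every block $e$ and every $j<L$, proceed as follows.

- If $v\in S_{e,j}\setminus S_{e,j+1}$, add $\mathrm{resp}(v,W)$ with weight $2/(\gamma-a)$, where $W$ consists of positions $1,\dots,j$ of block $e$. On regular clocks it contributes $2\cdot\mathbf 1[j_e\le j]$ plus a constant.
- If $v\in S_{e,j+1}\setminus S_{e,j}$, add $\mathrm{resp}(v,W)$ with weight $2/\gamma$, where $W$ consists of positions $j+1,\dots,L$ of block $e$. On regular clocks it contributes $2\cdot\mathbf 1[j_e>j]$ plus a constant.

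Let $\sigma(\Delta)$ be the total contribution. Moving $j_e$ by one position changes $\sigma$ by twice the change in $\mathbf 1[v\in S_{e,j_e}]$. So there is a constant $c$ such that, on regular clocks,
$$\sigma(\Delta)=c-2\,\mathrm{miss}(\Delta),\qquad \mathrm{miss}(\Delta)=|\{e:v\notin S_{e,j_e}\}|.$$
The total weight is at most $8KL$. Thus $|\sigma|\le8KLR$ on all clocks, and $|c|\le8KLR+2K$. Put $d=16KLR+2K+2$, so that $d\ge|\sigma(\Delta)|+|c|+2$ for every $\Delta$.

*The frame.* Define
$$w_0=\bar w_{K+1}=\frac{Kd+c-1}{b},\qquad \bar w_e=\frac{\gamma\bar w_{e+1}+d}{\gamma-a},\qquad w_e=\bar w_e-\bar w_{e+1}\quad(e=K,\dots,1).$$
All these numbers are positive, and $\gamma w_e-a\bar w_e=d$ for $e\in[K]$. Add $\mathrm{mute}(v)$ with weight $w_0$, and $\mathrm{resp}(v,\text{block }e)$ with weight $w_e$ for every $e$.

A cut in block $e$ is charged $a$ by frame cascades of total weight $w_0+w_e+\dots+w_K=\bar w_e$. If $\Delta\ne\emptyset$ has $z_e$ cuts in block $e$, then by (2) the frame contributes
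$$\Phi(\Delta)=-bw_0+\sum_{e=1}^K\big(w_e\psi(z_e)-a\bar w_ez_e\big).$$
The $e$-th summand equals $d$ if $z_e=1$ and is nonpositive otherwise. Therefore:

- on regular clocks, $\sigma+\Phi=1-2\,\mathrm{miss}(\Delta)$;
- on nonempty irregular clocks, $\sigma+\Phi\le\sigma+1-c-d\le-1$.

*Removing the weights.* Choose an integer $M\ge8u(KL+1)R$ within a constant factor of this bound. Replace each cascade of weight $w$ by a positive number of copies that is within 2 of $Mw$. Each leaf has at most $KL+1$ weighted cascades, so
$$|I_v-M(\sigma+\Phi)|\le2(KL+1)R\le\eta M.$$
Together with $I_v(\Delta_{max})=0$, this proves properties 1 and 2.

The hub has no in-neighbors, so all its terms are nonpositive. Since $a\ge p_e$, adding $\lceil2uM/p_e\rceil$ copies of $\mathrm{mute}(\text{hub})$ gives property 3.

Finally, $\bar w_1\le\rho^K(w_0+4Kd)$, which bounds the number of cascades. The weights arise from $a,b,\gamma$ by polynomially many arithmetic operations, with divisors bounded away from zero. They can therefore be computed to the required accuracy in the stated time. ∎

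**Corollary 1. [From clocks to intersections]** *In this instance, $|\mathrm{OPT}_2/M-\mu|\le1/4$. If $\mu>0$, any set of at most $k$ clocks with value at least $\mathrm{OPT}_2/r$ contains a regular clock with $|S(\Delta)|\ge\mu/(2kr)$.*

*Proof.* The default clock and a regular clock encoding an optimal choice have joint value at least $(1-\eta)M\mu$. Every set $\mathbb D$ satisfies
$$I(\mathbb D)\le(1+\eta)M\sum_{\Delta\in\mathbb D\text{ regular}}|S(\Delta)|.$$
The second claim follows because $(1-\eta)/(1+\eta)\ge1/2$. By property 3, a set without $\Delta_{max}$ has negative value. So an optimal pair contains at most one regular clock, and the first claim follows from $\eta\mu\le1/4$. ∎

**Theorem 1.** *Fix $\varepsilon>0$ and $p_n$. For every fixed $k\ge2$, kOC is NP-hard to approximate within $n^{1-\varepsilon}$, even on directed stars. More generally, for every polynomial-time computable $k=k(n)$ with $2\le k\le n^{1-\varepsilon}$, it is NP-hard to find at most $k$ clocks of value at least $k\,\mathrm{OPT}_2/n^{1-\varepsilon}$.*

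*Proof.* MSI is NP-hard to approximate within $u^{1-\delta}$ for every $\delta>0$ [2]. To recall why, take a graph on $U$ and create the collection $\{U\setminus\{x\},U\setminus\{y\}\}$ for each edge $xy$. Every resulting intersection is an independent set, and every independent set lies in some intersection. Maximum independent set is NP-hard to approximate within $u^{1-\delta}$ [3].

Apply Lemma 1 with $p_e=\min\{p_n,1/(4K)\}$. This takes polynomial time and gives $n=u+1$. By Corollary 1, clocks of the stated value approximate MSI within $2n^{1-\varepsilon}$, which is at most $u^{1-\varepsilon/2}$ for large $u$. This proves the general statement. Applying it with $\varepsilon/2$ gives the statement for fixed $k$, since $\mathrm{OPT}_k\ge\mathrm{OPT}_2$. ∎

**The greedy guarantee.** Theorem 1 rules out the $(1-1/e)$ guarantee stated for the polynomial-time algorithm GRDP of [1], unless P = NP. The submodularity proved there is correct. The gap lies in the greedy step, which must maximize
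$$\sum_v\max\Big\{0,\ I_v(\Delta)-\max_{\Delta'\in\mathbb D}I_v(\Delta')\Big\}.$$
Eq. (8) of [1] takes the positive part separately for every cascade and interval, rather than once per node, and so optimizes a different function. On our instances the true step from $\mathbb D=\{\Delta_{max}\}$ is the entire two-clock problem.

### D. Hardness for constant probabilities

Theorem 1 lets $p_e$ decrease polynomially. For constant $p_e$, Lemma 1 costs $2^{O(K)}$, so we need hard MSI instances with few collections. We use two known results.

A *list solution* of a binary constraint satisfaction problem (2CSP) gives every variable a list of values, so that each constraint allows some pair from its two lists. Its size is the total length of the lists.

**Fact 1. [Average Baby PIH (posed in [4], proved in [5])]** *Let $r>1$ be a constant and assume FPT ≠ W[1]. For no computable $f$ can an algorithm distinguish, in time $f(\kappa)|\Sigma|^{O(1)}$, satisfiable 2CSPs with $\kappa$ variables over alphabet $\Sigma$ from those with no list solution of size at most $r\kappa$.*

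Whether unconstrained variables may have empty lists is immaterial, as it changes $r$ by at most one.

**Fact 2. [Norm equations (due to [6])]** *Let $\mathrm{Nm}(z)=z^{1+q+\dots+q^{t-1}}$ be the norm from $\mathbb F_{q^t}$ to $\mathbb F_q$. For distinct $\xi_1,\dots,\xi_t\in\mathbb F_{q^t}$ and any $y_1,\dots,y_t\in\mathbb F_q$, at most $t!$ elements $z$ satisfy $\mathrm{Nm}(z+\xi_i)=y_i$ for all $i$.*

**Theorem 2.** *Fix any $p_e,p_n$ with $p_e\le\min\{p_n,1/4\}$. The following hold even on directed stars.*

*(a) For fixed $k\ge2$ and $\varepsilon>0$, kOC has no polynomial-time algorithm of ratio $n^{1-\varepsilon}$ unless FPT = W[1].*

*(b) Under the Exponential Time Hypothesis (ETH), 2OC has no exact algorithm with running time $N^{o(\log N)}$.*

*Proof.* (a) Choose an integer $r\ge3$ with $3/(r+1)\le\varepsilon/2$, and take an instance from Fact 1. Intersect all constraints on the same pair of variables. This preserves both cases and leaves $K\le\kappa^2$ constraints. If one of them allows no pair, reject.

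Put $t=r\kappa$, and let $q$ be the least power of two with $q\ge t!$ and $q^t\ge\kappa|\Sigma|$. Assign distinct elements $\xi_{i,\alpha}\in\mathbb F_{q^t}$ to the variable–value pairs $(i,\alpha)$. Let $U=\mathbb F_{q^t}\times\mathbb F_q^\kappa$, so that
$$u=q^{(r+1)\kappa}\le q^{2t}\le(2\,t!)^{2t}(\kappa|\Sigma|)^2.$$
The constraint on variables $i,i'$ becomes a collection containing, for every allowed pair $(\alpha,\alpha')$, the set
$$\{(z,y)\in U:\ \mathrm{Nm}(z+\xi_{i,\alpha})=y_i,\ \ \mathrm{Nm}(z+\xi_{i',\alpha'})=y_{i'}\}.$$

If the 2CSP is satisfiable, choose the sets given by a satisfying assignment. Every $z$ then extends to an element $(z,y)$ of their intersection, so $\mu\ge q^t$.

In the other case, any choice of sets defines a list solution and hence involves more than $t$ distinct pairs $(i,\alpha)$. For each $y$, Fact 2 leaves at most $t!$ values of $z$. Thus $\mu\le t!\,q^\kappa\le q^{2\kappa}$.

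The two cases differ by a factor of at least $q^{(r-2)\kappa}\ge u^{1-\varepsilon/2}$. By Lemma 1 and Corollary 1, the supposed algorithm approximates $\mu$ within $2k(u+1)^{1-\varepsilon}$ in time $f(\kappa)|\Sigma|^{O(1)}$. This separates the cases once $u$ exceeds a constant. Since $u\ge\kappa|\Sigma|$, the remaining instances have constant size. Fact 1 now gives FPT = W[1].

(b) Under ETH, 3SAT with $s$ clauses has no $2^{o(s)}$-time algorithm [7]. Split the clauses into $O(\sqrt s)$ groups of $O(\sqrt s)$ clauses. Let $U$ consist of all pairs of an occurring variable and a truth value. Each group forms a collection. For every satisfying assignment to the group's variables, the collection contains the set of pairs that this assignment does not contradict.

An intersection has one element for each variable on which the chosen assignments agree, and no others. So $\mu$ equals the number of variables exactly when the formula is satisfiable. Lemma 1 produces an instance in time $2^{O(\sqrt s)}$, and $\mathrm{OPT}_2$ determines $\mu$ by Corollary 1. An $N^{o(\log N)}$-time algorithm would thus decide the formula in time $2^{o(s)}$. ∎

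### E. Scoring activations only

Let kOC$^+$ be the problem obtained by keeping only the term $g(c_{j-1})$ in (1), so that a node that is never activated scores zero. There is no cancellation in this variant, but the fraction $1-1/e$ is still out of reach.

**Theorem 3.** *Fix $k\ge2$, $p_e$ and $p_n$. Then kOC$^+$ has a polynomial-time algorithm of ratio $k$, and is NP-hard to approximate within $k-\varepsilon$ for every $\varepsilon>0$. The hardness holds with either $\Delta_{max}$ or $\Delta_{min}$ as the baseline.*

*Proof.* Scores are nonnegative, so the value of $k$ clocks is at most the sum of their individual values. The best single clock therefore has ratio $k$. The dynamic program of [1] finds it when the non-activation terms are omitted.

For hardness we use Label Cover [8, 9]. An instance is a biregular bipartite graph on $A\cup B$ with a map $\pi_{xy}:\Sigma\to\Sigma'$ on every edge. A labeling $\tau$ satisfies the edge $xy$ if $\pi_{xy}(\tau(x))=\tau(y)$. For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges. Fix an integer $h\ge2$ and take $\delta=1/(4kh^3)$.

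*Windows.* Let $H=k|\Sigma|$ and fix a bijection $\ell:[k]\times\Sigma\to[H]$. Give every $x\in A$ its own block of $h^H$ cut positions. For each level $l\in[H]$, partition the block into consecutive windows of length $h^l$. Given a clock, call a window *good* if it contains exactly one cut. Let $\theta_{x,l}$ be the fraction of the level-$l$ windows of block $x$ that are good.

Maximal good windows are disjoint, and each contains at most one good window of every lower level. Summing their lengths gives
$$\sum_l\theta_{x,l}\le1+\frac1h+\frac1{h^2}+\dots=\frac h{h-1}\le2.\tag{3}$$

*Cascades.* The star has a leaf $v=(y,\varphi)$ for every $y\in B$ and every map $\varphi:[k]\times\Sigma'\to[h]$. Consider each neighbor $x$ of $y$ and each pair $(i,\alpha)$ with $\varphi(i,\pi_{xy}(\alpha))=1$. For every window $W$ of level $l=\ell(i,\alpha)$ in block $x$, add $h^l$ copies of $\mathrm{resp}(v,W)$. The instance has polynomial size.

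Such a cascade gives $\gamma$ to $v$ if $W$ is good and zero otherwise, and it gives zero to all other nodes. No window is good under $\Delta_{max}$ or $\Delta_{min}$, so the two baselines coincide. After division by the common factor $\gamma h^H\deg(y)$, the score of $(y,\varphi)$ is
$$Y=\sum_{i,\beta}\mathbf 1[\varphi(i,\beta)=1]\,\omega_y(i,\beta),\qquad \omega_y(i,\beta)=\mathbb E_{x\sim y}\sum_{\alpha:\,\pi_{xy}(\alpha)=\beta}\theta_{x,\ell(i,\alpha)},$$
where $x\sim y$ is a uniformly random neighbor.

*Satisfiable instances.* Let $\tau$ satisfy all edges. Let clock $i$ cut every window of level $\ell(i,\tau(x))$ in every block $x$ exactly once. Under this clock $\omega_y(i,\tau(y))\ge1$. So a leaf scores at least 1 whenever $\varphi(i,\tau(y))=1$ for some $i$. The average best score is therefore at least $1-(1-1/h)^k$.

*Instances of value at most $\delta$.* Fix a clock. By (3), we can label each $x$ randomly so that $\alpha$ has probability at least $\frac12\sum_i\theta_{x,\ell(i,\alpha)}$. Label $y$ by the second coordinate of a pair maximizing $\omega_y$. The expected fraction of satisfied edges is at least $\frac12\mathbb E_y\max\omega_y$. Hence $\mathbb E_y\max\omega_y\le2\delta$.

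For fixed $y$ and uniform $\varphi$, the indicators in $Y$ are independent. By (3),
$$\mathbb E_\varphi Y\le\frac1{h-1},\qquad \mathrm{Var}_\varphi Y\le\frac1h\sum_{i,\beta}\omega_y(i,\beta)^2\le\frac2h\max\omega_y .$$
If $Y_1,\dots,Y_k$ are the scores under any $k$ clocks, Jensen's inequality gives
$$\mathbb E\max_jY_j\le\frac1{h-1}+\Big(\sum_j\mathbb E\,(Y_j-\mathbb E_\varphi Y_j)^2\Big)^{1/2}\le\frac1{h-1}+\sqrt{\frac{4k\delta}h}=\frac1{h-1}+\frac1{h^2}.$$
The ratio between the bounds in the two cases tends to $k$ as $h\to\infty$. ∎

## III. Algorithms for optimal clock detection

We now match the lower bounds for kOC. Table I collects the results.

| Setting | Algorithm | Excluded | Assumption |
|---|---|---|---|
| kOC | ratio $O(n/(k+\log n))$ | ratio $n^{1-\varepsilon}/k$ | P ≠ NP |
| kOC, fixed $k,p_e,p_n$ | ratio $O(n/\log n)$ | ratio $n^{1-\varepsilon}$ | FPT ≠ W[1] |
| 2OC, fixed $p_e,p_n$ | exact, time $N^{O(\log N)}$ | exact, time $N^{o(\log N)}$ | ETH |
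| kOC$^+$, fixed $k$ | ratio $k$ | ratio $k-\varepsilon$ | P ≠ NP |

*Table I. Upper and lower bounds. Ratios refer to polynomial time.*

### A. Single-clock tools

For $S\subseteq V$, let $\mathrm{val}(S)=\max_\Delta\sum_{v\in S}I_v(\Delta)\ge0$. The dynamic program of [1], with its sum over nodes restricted to $S$, finds a maximizer in polynomial time. The next lemma shows that few cuts suffice unless $p_e$ is small.

**Lemma 2.** *Let $\lambda=\max\{1,\ln(1/p_e)/a\}$. For every $S$, some clock attaining $\mathrm{val}(S)$ has at most $F=1+\lambda\ln(\lambda nm)$ cuts.*

*Proof.* Take a maximizer with the least number $f$ of cuts, and assume $f\ge1$. For $j\in[f]$, let $P_j$ count the pairs $(v,X)$ with $v\in S$ in which $v$ is activated in interval $j$ or later, or never. Put $Q_j=P_j+\dots+P_f$.

Delete the $j$-th and all later cuts. By (1), this has the following effects:

- A pair activated before interval $j$ is unaffected.
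- A pair activated in interval $i\ge j$ gains at least $a(i-j+1)-\ln(1/p_e)$, because its $b$-penalty cannot increase.
- A pair that is never activated gains at least $a(f-j+1)$.

The total gain is at least $aQ_j-a\lambda P_j$. It is negative by the choice of the clock, so $Q_j<\lambda P_j$. It follows that $Q_f\ge1$, that $Q_1<\lambda nm$, and that $Q_{j+1}=Q_j-P_j\le(1-1/\lambda)Q_j$. Hence $1\le e^{-(f-1)/\lambda}\lambda nm$, which gives $f\le F$. ∎

### B. Multi-clock approaches

**Algorithm 1 (GROUP).**

1. Set $s=1$ if $k>\log_2n$, and $s=\lceil\log_2n\rceil$ otherwise.
2. Split $V$ into $J=\lceil n/s\rceil$ groups of at most $s$ nodes.
3. In each group $j$, try all subsets $S$. Record the largest value $\beta_j=\mathrm{val}(S)$ and a clock attaining it.
4. Return $\Delta_{max}$ and the clocks of the $\min\{k-1,J\}$ groups with the largest $\beta_j$.

**Theorem 4.** *For $2\le k\le n$, GROUP runs in polynomial time and has ratio $O(n/(k+\log n))$.*

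*Proof.* There are $O(n^2)$ calls to the dynamic program. Let the selected subsets follow their own clocks and all other nodes follow $\Delta_{max}$. This shows that the output has value at least $\min\{1,(k-1)/J\}\sum_j\beta_j$.

An optimal solution divides group $j$ into at most $\min\{k,s\}$ nonempty classes, according to the clock followed. Each class contributes at most $\beta_j$. The ratio is therefore at most $\min\{k,s\}\max\{1,J/(k-1)\}$. If $k>\log_2 n$, this equals $n/(k-1)$. Otherwise it is at most $\max\{k,2J\}=O(n/\log n)$. ∎

**Theorem 5.** *For fixed $p_e$, kOC can be solved exactly in time $N^{O(k\log N)}$. For every $2\le k\le n$, a fraction $1-(1-1/k)^{k-1}\ge1/2$ of the optimum can be attained in time $N^{O(\log N)}$.*

*Proof.* Call a clock *short* if it has at most $F=O(\log N)$ cuts. There are at most $T^F$ short clocks. In an optimal solution, replace each clock by a short clock that is optimal for its followers, using Lemma 2. The value does not decrease, so it suffices to enumerate sets of at most $k$ short clocks.

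For the second claim we use the standard greedy argument. Start from $\mathbb D=\{\Delta_{max}\}$, which has value zero. In each of $k-1$ rounds, add the short clock of largest marginal gain, found by enumeration. The marginal gains of the clocks in a short optimal solution sum to at least $\mathrm{OPT}_k-I(\mathbb D)$, as one checks node by node. Each round therefore closes at least a $1/k$ fraction of the remaining gap. ∎

In particular, Theorem 2(a) cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

## IV. Related Work

The closest work is [1], and we know of no earlier inapproximability result for kOC. The device of rewarding a window that is cut exactly once comes from its NP-hardness proof. Magner, Kaminski and Bogdanov [10] later gave statistical guarantees for estimating a single clock on random graphs, which is a different question from ours. kOC is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan [11], who observed that segmenting an easy problem can make it hard.

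The NP-hardness of approximating MSI is due to Clifford and Popa [2]. Parameterized hardness within near-polynomial factors follows from Karthik, Laekhanukit and Manurangsi [12]. The proof of Theorem 2(a) applies Lin's threshold graph composition [13] (see also [14]) to the list gap of [5]. In Theorem 3, the maps $\varphi$ adapt Feige's partition systems [15], and the use of geometric scales resembles the hardness proof for unique coverage [16]. The main new ingredients are the cancellation gadget of Lemma 1 and the bound on the number of cuts in Lemma 2.

## V. Conclusion

One optimal network clock can be found in polynomial time, but two cannot be approximated within $n^{1-\varepsilon}$ unless P = NP, and this exponent is optimal. Constant probabilities permit a quasi-polynomial exact algorithm for fixed $k$, yet they do not lower the polynomial-time exponent unless FPT = W[1]. Scoring only activations lowers the threshold to exactly $k$. These are worst-case bounds on instances with many cascades. They are compatible with the good empirical results of greedy clock detection in [1], and show that a constant-factor guarantee for kOC requires assumptions on the data.
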